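# Bounding the sum of extremal coefficients between pixels in nested extreme value models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested extreme value model, each pixel has its own stable tail dependence function, and a "mother" function ties the pixels together. We ask how large the Sum of Extremal COefficients (SECO) between two given pixels can be, over all mothers that yield a distribution. The answer is governed by one number per pixel: the smallest conditional probability, over directions, that a single event produces all of its maxima. For arbitrary pixels we determine the largest SECO up to factors depending only on their size. For pixels with two variables, and for logistic pixels of any size, we compute it exactly and exhibit an optimal mother. We then prove that extremally totally positive pixels can always be nested with positive SECO, and we give its order. For Hüsler–Reiss pixels this condition is also necessary: one positive off-diagonal entry in the precision matrix forces independence from every other pixel.

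**Keywords:** Compound events, Extremal concurrence, Hüsler–Reiss distribution, Nested extreme value copula, Total positivity.

## Introduction

Compound extremes involve two levels of dependence. Precipitation and wind speed interact within a pixel, and different pixels are hit by the same storms. Boulin et al. (2023a) measure the second level by the SECO and use it to partition Europe. To study this measure, their Appendix B turns to nested models and plots its level sets for nested Gumbel and nested Hüsler–Reiss specifications.

**Considered models.** Let $\ell_a$ and $\ell_b$ be the stable tail dependence functions of two pixels. A nested model has the form
$$\ell(\mathbf x,\mathbf y)=\ell_0\big(\ell_a(\mathbf x),\ell_b(\mathbf y)\big),\tag{1}$$
where $\ell_0$ is the mother. It expresses that the dependence between the two pixel maxima is the same however the variables are weighted within each pixel. The formula suggests that the two levels can be chosen separately, but (1) need not define a distribution. This raises our question: *given the two pixels, which values of the SECO can a nested model produce?*

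**Related literature.** The nested Gumbel model is due to McFadden (1978) and Tawn (1990). Ressel (2022) proved that the usual ordering of its parameters is necessary, which settles the question when mother and pixels are all logistic. Hofert et al. (2018) discuss general nested extreme value copulas under the assumption that they exist. Herrmann et al. (2026) study the transformations that preserve all stable tail dependence functions. We know of no earlier bound on the dependence between pixels that covers all mothers.

We borrow several ideas. Hitting scenarios and concurrence come from Dombry and Éyi-Minko (2013) and Dombry et al. (2018), and positive stable mixtures from Fougères et al. (2009). Our optimal mothers use the beta factor familiar from Archimedean and Archimax copulas (McNeil and Nešlehová, 2009; Charpentier et al., 2014). Extremal total positivity was introduced by Röttger et al. (2023), who motivate it by the intuition of a common latent factor. Our results produce such a factor.

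**Proposed methodology.** We condition the concurrence probability of a pixel on the direction of the observation and take the infimum $c$ over directions. In a nested model, the joint law of the two radii given the two directions is determined by the mother and the pixels. Positivity of this law bounds the SECO in terms of $c$, and explicit mothers give lower bounds of the same order. A correlation inequality then evaluates $c$ for totally positive pixels.

**Structure of the paper.** Section 1 defines the coefficient $c$. Section 2 states the results, and Section 3 concludes. The proofs are in Appendices A to D.

## 1 A coefficient for nesting pixels

### 1.1 Nested models and their SECO

A stable tail dependence function on $[0,\infty)^p$ is a function $\ell(\mathbf x)=\mathbb E\max_l x_lW_l$, where the *generator* $\mathbf W\ge0$ has unit means. By Ressel (2013), this holds if and only if $\ell$ is 1-homogeneous, equals 1 at the unit vectors, and is completely alternating. The last condition means that $-\Delta\ell\ge0$, where $\Delta$ is any nonempty product, over distinct coordinates $l$, of operators $F\mapsto F(\cdot)-F(\cdot+\eta_l\mathbf e_l)$ with $\eta_l>0$.

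We call such a function a *pixel* of size $p$, and a *pair* if $p=2$. Its extremal coefficient is $\theta=\ell(\mathbf 1)\in[1,p]$.

**Definition 1.** A bivariate stable tail dependence function $\ell_0$ is an *admissible mother* for $(\ell_a,\ell_b)$ if (1) is a stable tail dependence function. The SECO of the model (Boulin et al., 2023b) is then
$$\mathrm{SECO}=\theta_a+\theta_b-\ell_0(\theta_a,\theta_b),$$
and the normalised SECO is $\mathrm{SECO}/(\theta_a\wedge\theta_b)$. We write $S(\ell_a,\ell_b)$ for the largest SECO over admissible mothers.

The admissible mothers form a convex set, compact for pointwise convergence, which contains independence. The attainable values of the SECO are therefore exactly the interval $[0,S(\ell_a,\ell_b)]$.

### 1.2 Concurrence in a given direction

Let $\mu=\int_0^\infty\mathbb P\{r/\mathbf W\in\cdot\}\,dr$ be the exponent measure on $(0,\infty]^p\setminus\{\boldsymbol\infty\}$. It satisfies
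$$\mu\{\mathbf y:y_l\le x_l\text{ for some }l\}=\ell(\mathbf x).$$
Let $\mathbf X$ be the componentwise minimum of a Poisson process with intensity $\mu$. Then $\mathbb P\{\mathbf X>\mathbf x\}=e^{-\ell(\mathbf x)}$, and $1/\mathbf X$ is max-stable with unit Fréchet margins.

Let $K\in\{1,\dots,p\}$ count the Poisson points that attain the minimum in at least one coordinate. The extremes are *concurrent* when $K=1$. Put
$$R=\ell(\mathbf X),\qquad \mathbf A=\mathbf X/R,\qquad q_k(\mathbf A)=\mathbb P\{K=k\mid\mathbf A\}.$$

**Definition 2.** The *minimal concurrence* of the pixel is $c=c(\ell)=\operatorname{ess\,inf}\,q_1(\mathbf A)$.

Suppose that $\mu$ is carried by $(0,\infty)^p$ and has density $f$. For nonempty $J\subseteq\{1,\dots,p\}$, let $f_J(\mathbf x)=\int_{\mathbf u>\mathbf x_{J^c}}f(\mathbf x_J,\mathbf u)\,d\mathbf u$. Then, for almost every value $\mathbf x$ of $\mathbf X$,
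$$q_k\big(\mathbf x/\ell(\mathbf x)\big)\ \propto\ \frac{(k-1)!}{\ell(\mathbf x)^{k}}\sum_{|\pi|=k}\ \prod_{J\in\pi}f_J(\mathbf x),\tag{2}$$
where $\pi$ runs over the partitions of $\{1,\dots,p\}$ into $k$ sets.

Two examples will be used. The logistic pixel $(\sum_lx_l^{1/\alpha})^\alpha$ has $c=\prod_{i=1}^{p-1}(1-\alpha/i)$. The Hüsler–Reiss pair
$$\ell(x_1,x_2)=x_1\Phi\Big(\frac\lambda2+\frac{\ln(x_1/x_2)}\lambda\Big)+x_2\Phi\Big(\frac\lambda2+\frac{\ln(x_2/x_1)}\lambda\Big)\tag{3}$$
has
$$c=\frac{2\varphi(\lambda/2)}{2\varphi(\lambda/2)+\lambda\Phi(\lambda/2)},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. These formulas are proved in Appendix A.

## 2 The range of the SECO in nested models

### 2.1 Arbitrary pixels

Let $G(u,v)=(u\wedge v)\big(2+|\ln(u/v)|\big)$, with $G(u,v)=0$ when $uv=0$.

**Theorem 1.** *For any two pixels of size at most $p$,*
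$$\frac1{11}\,(\theta_a\wedge\theta_b)\,G(c_a,c_b)\ \le\ S(\ell_a,\ell_b)\ \le\ e\,p\,(\theta_a\vee\theta_b)\,G(c_a,c_b).$$

No smoothness is assumed. For two pixels with the same law, the largest normalised SECO lies between $2c/11$ and $2epc$. Section 2.2 shows that the factor $p$ has the right order.

### 2.2 Pairs and logistic pixels

We say that a pixel has *type* $(p,\alpha)$ in either of two cases:

- it is logistic, of size $p\ge2$, with parameter $\alpha\in(0,1)$;
- it is an arbitrary pair with $c>0$, and then $p=2$ and $\alpha=1-c$.

Pairs with $c=0$ have $S=0$ by Theorem 1.

**Theorem 2.** *Let the pixels have types $(p_a,\alpha_a)$ and $(p_b,\alpha_b)$. Put $P_j=c_j\beta_j^{-\alpha_j}$, where the $\beta_j\sim\mathrm{Beta}(1,p_j-1)$ are independent. Then*
$$S(\ell_a,\ell_b)=\mathbb E\min(\theta_aP_a,\theta_bP_b),$$
*and the mother $\ell_0(s,t)=\mathbb E\max(sP_a,tP_b)$ attains this value. In particular, a pixel $\ell$ of type $(p,\alpha)$ satisfies*
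$$\frac{S(\ell,\ell)}{\theta}=2-\prod_{i=p}^{2p-2}\frac{i}{i-\alpha}.\tag{4}$$

For a pair, (4) equals $2c/(1+c)$. For the Hüsler–Reiss pair (3), this is $4\varphi(\lambda/2)/\{4\varphi(\lambda/2)+\lambda\Phi(\lambda/2)\}$.

For a logistic pixel with $\alpha\uparrow1$, the ratio of (4) to $c$ tends to
$$2(p-1)\sum_{i=p-1}^{2p-3}\frac1i\ \ge\ 2(p-1)\ln2.$$
The upper bound of Theorem 1 is thus attained up to an absolute constant for every $p$.

The next statement concerns pairs, such as precipitation and wind speed.

**Corollary 1.**

*(i) Among all nested models of two pairs with $\theta_a=\theta_b=2^\alpha$, the normalised SECO ranges exactly over*
$$\Big[\,0,\ \frac{2(1-\alpha)}{2-\alpha}\,\Big].$$

*(ii) The Hüsler–Reiss function (3), with $0<\lambda<\infty$, is not an admissible mother for two pairs unless both are comonotone.*

Suppose, for instance, that the extremal correlation $2-\theta$ within each pixel is $0.3$. No nested model then has a normalised SECO above $0.38$, and nested Gumbel models stop at $0.3$. Without nesting, the value 1 is attained by two identical pixels.

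Part (ii) shows that the nested Hüsler–Reiss specification in Appendix B of Boulin et al. (2023a), read with the standard form (3), is not a distribution. Theorem 2 provides valid mothers for the same pixels.

### 2.3 Totally positive pixels

A pixel is *totally positive* if $\mu$ is carried by $(0,\infty)^p$ and has a Borel density satisfying
$$f(\mathbf y)f(\mathbf y')\le f(\mathbf y\vee\mathbf y')f(\mathbf y\wedge\mathbf y')\qquad\text{for all }\mathbf y,\mathbf y'.$$
For a homogeneous density, this is the EMTP$_2$ property of Röttger et al. (2023), written on another marginal scale. They verify it for the logistic and Dirichlet models. They also show (their Theorem 3.4) that a Hüsler–Reiss model with precision matrix $\Omega$ has it if and only if $\Omega_{ll'}\le0$ for all $l\ne l'$.

For $L>1$, define
$$m_L=\mu([1,L]^p)=\mathbb E\big(L\min_lW_l-\max_lW_l\big)_+ .$$
This is the rate of events that hit all variables at comparable levels. It is an average, whereas $c$ is an infimum over all directions. Total positivity makes the two comparable.

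**Theorem 3.**

*(i) A totally positive pixel of size $p$ has $c>0$. Moreover, with $L=8p\ln(4p)$,*
$$\frac{m_L}{(pL)^p}\ \le\ c\ \le\ \frac{m_L}{p}.$$

*(ii) Let $\ell$ be a Hüsler–Reiss pixel with precision matrix $\Omega$. If $\Omega_{ll'}\le0$ for all $l\ne l'$, then $S(\ell,\ell)>0$. Otherwise $c=0$, and $S(\ell,\ell_b)=0$ for every pixel $\ell_b$.*

Together with Lemma 3 below, part (i) shows that every totally positive max-stable vector has a common positive stable factor. More precisely, it has the law of $(\zeta\mathbf Y)^\alpha$ for some $\alpha<1$, where $\zeta$ is positive $\alpha$-stable and $\mathbf Y$ is an independent max-stable vector with unit Fréchet margins.

For $p=3$, the condition in (ii) is the triangle inequality for the variogram (Röttger et al., 2023, Example 5). Consider a Brown–Resnick field with variogram $|h|^\kappa$, $0<\kappa<2$, at three collinear sites. This block can be nested with positive SECO if and only if $\kappa\le1$.

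Part (i) also gives rates. Take a totally positive Hüsler–Reiss pixel with variogram $t\Gamma$, $t\ge1$. Let $\mathbf v=(\Gamma_{l1})_{l\ge2}$ and $\Sigma=\big(\tfrac12(\Gamma_{l1}+\Gamma_{l'1}-\Gamma_{ll'})\big)_{l,l'\ge2}$. On the logarithmic scale, its exponent density is $e^{-z_1}$ times the $N(-t\mathbf v/2,t\Sigma)$ density at $(z_l-z_1)_{l\ge2}$. Integrating over a fixed box gives, with constants depending on $\Gamma$,
$$S(\ell,\ell)\asymp t^{-(p-1)/2}\exp\big(-t\,\mathbf v^\top\Sigma^{-1}\mathbf v/8\big).$$

## 3 Conclusion and perspectives

In a nested model, the dependence within pixels limits the dependence between them, and the minimal concurrence measures this limit. The results extend to $d$ pixels. The upper bounds apply to any two of them. Our mothers are built from one independent factor per pixel, so a single $d$-variate mother achieves the lower bounds for all couples of pixels at once. Corollary 1 can thus be compared directly with an estimated SECO matrix to judge whether a nested model is plausible.

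Two questions remain open. We have no exact formula for $S$ when a pixel has three or more variables and is not logistic. We also do not know the optimal dependence on $p$ in Theorem 3(i).

## References

Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43.

Boulin, A., Di Bernardino, E., Laloë, T. and Toulemonde, G. (2023a). Identifying regions of concomitant compound precipitation and wind speed extremes over Europe. arXiv:2311.11292.

Boulin, A., Di Bernardino, E., Laloë, T. and Toulemonde, G. (2023b). High-dimensional variable clustering based on maxima of a weakly dependent random process. arXiv:2302.00934.

Charpentier, A., Fougères, A.-L., Genest, C. and Nešlehová, J. G. (2014). Multivariate Archimax copulas. *J. Multivariate Anal.* 126.

Dombry, C. and Éyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.* 18.

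Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.* 113.

Fougères, A.-L., Nolan, J. P. and Rootzén, H. (2009). Models for dependent extremes using stable mixtures. *Scand. J. Statist.* 36.

Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canad. J. Statist.* 26.

Herrmann, K., Hofert, M., Mailhot, M. and Sadr, N. (2026). Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079.

Hofert, M., Huser, R. and Prasad, A. (2018). Hierarchical Archimax copulas. *J. Multivariate Anal.* 167.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10.

McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland.

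McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37.

Ressel, P. (2013). Homogeneous distributions—and a spectral representation of classical mean values and stable tail dependence functions. *J. Multivariate Anal.* 117.

Ressel, P. (2022). Stable tail dependence functions – some basic properties. *Depend. Model.* 10.

Röttger, F., Engelke, S. and Zwiernik, P. (2023). Total positivity in multivariate extremes. *Ann. Statist.* 51.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. *Biometrika* 77.

## Appendix A. Radii and directions

For a probability vector $q=(q_1,\dots,q_p)$, define the polynomials
$$h_k(z)=\prod_{i=1}^{k-1}\Big(1+\frac zi\Big)=\frac{\Gamma(k+z)}{\Gamma(k)\Gamma(1+z)},\qquad H_q(z)=\sum_{k=1}^pq_kh_k(z).$$
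Note that $H_q(0)=1$ and $H_q(-1)=q_1$.

Let $\rho$ be the law of $\mathbf A$, and let $Q$ be the support of the law of $q(\mathbf A)$. The set $Q$ is compact, and $c=\min_{q\in Q}q_1$.

The first lemma is a polar form of the hitting scenario formula of Dombry and Éyi-Minko (2013). For pairs, see also Ghoudi et al. (1998).

**Lemma 1.** *In the coordinates $\mathbf x=r\mathbf u$ with $\ell(\mathbf u)=1$, the restriction of $\mu$ to $(0,\infty)^p$ is $q_1(\mathbf u)\,dr\,\rho(d\mathbf u)$. For $t>0$,*
$$\mathbb P\{\mathbf X/t\in d\mathbf x,\,K=k\}=t\,\frac{(tr)^{k-1}e^{-tr}}{(k-1)!}\,q_k(\mathbf u)\,dr\,\rho(d\mathbf u).\tag{5}$$
*Consequently, for $z\in i\mathbb R$ and $\mathbf x>0$,*
$$\mathbb E[R^z\mid\mathbf A]=\Gamma(1+z)H_{q(\mathbf A)}(z),\qquad \mathbb E\Big[H_{q(\mathbf A)}(z)\big(\min_lA_l/x_l\big)^z\Big]=\ell(\mathbf x)^{-z}.\tag{6}$$

*Proof.* The margins of $\mu$ are Lebesgue measure on $(0,\infty)$, so each coordinate has a unique minimiser almost surely. Restrict $\mu^{\otimes k}/k!$ to the $k$-tuples whose minimum is finite and in which every point is the strict minimiser of some coordinate. Let $\nu_k$ be the image of this measure under the minimum. The multivariate Mecke formula gives
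$$\mathbb P\{\mathbf X\in d\mathbf x,K=k\}=e^{-\ell(\mathbf x)}\nu_k(d\mathbf x).$$
The measure $\nu_1$ is the restriction of $\mu$ to $(0,\infty)^p$.

Since $\nu_k$ is homogeneous of degree $k$, it equals $r^{k-1}dr$ times an angular measure. Integrating against $e^{-r}$ identifies the angular measure as $q_k\rho/(k-1)!$. This proves the first claim and (5).

Given $\mathbf A$ and $K=k$, the radius is therefore $\mathrm{Gamma}(k,1)$, which is the first identity in (6). The second follows because $R\min_lA_l/x_l$ is exponential with rate $\ell(\mathbf x)$. ∎

When $\mu$ has a density on $(0,\infty)^p$ and no other mass, $\nu_k$ has density $\sum_{|\pi|=k}\prod_{J\in\pi}f_J$. Comparing with the polar form of $\nu_k$ proves (2).

For a logistic pixel, $X_l=(\varepsilon_l/\zeta)^\alpha$, with independent standard exponentials $\varepsilon_l$ and an independent positive $\alpha$-stable $\zeta$. Hence $R=(\sum_l\varepsilon_l/\zeta)^\alpha$ is independent of $\mathbf A$, and $\mathbb ER^z/\mathbb EX_1^z=h_p(\alpha z)$. By (6),
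$$H_{q(\mathbf A)}(z)=h_p(\alpha z)\quad\text{almost surely},\qquad c=h_p(-\alpha).\tag{7}$$

For the pair (3), put $w_\pm=\lambda/2\pm\ln(x_1/x_2)/\lambda$. Using $x_1\varphi(w_+)=x_2\varphi(w_-)$, formula (2) gives
$$\frac{q_1}{q_2}=\frac{-\ell\,\partial_1\partial_2\ell}{\partial_1\ell\,\partial_2\ell}=\frac1\lambda\Big\{\frac{\varphi(w_+)}{\Phi(w_+)}+\frac{\varphi(w_-)}{\Phi(w_-)}\Big\}.$$
The function $\varphi/\Phi$ is convex (Sampford, 1953), so the minimum is at $w_+=w_-=\lambda/2$. This yields the stated value of $c$.

All our upper bounds rest on the next lemma.

**Lemma 2.** *Let $\ell_0$ be admissible, and let $\mathbb P\{E_a>s,E_b>t\}=e^{-\ell_0(s,t)}$. For every $q\in Q_a$ and $q'\in Q_b$, there is a positive random vector $(T_a,T_b)$ such that*
$$\mathbb E\,T_a^zT_b^w=H_q(z)H_{q'}(w)\,\mathbb E\,E_a^zE_b^w,\qquad z,w\in i\mathbb R.\tag{8}$$
*In particular, $T_a$ and $T_b$ are mixtures of the $\mathrm{Gamma}(k,1)$ laws, with weights $q$ and $q'$ respectively.*

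*Proof.* Let $(\mathbf X_a,\mathbf X_b)$ have survival function $e^{-\ell}$, with $\ell$ as in (1). For positive $\mathbf x,\mathbf y$,
$$\big(\min_lX_{a,l}/x_l,\ \min_lX_{b,l}/y_l\big)\overset d=\big(E_a/\ell_a(\mathbf x),\ E_b/\ell_b(\mathbf y)\big).\tag{9}$$

Let $\ln N_a$ and $\ln N_b$ be $N(0,\delta)$, independent of each other and of everything else. The density $g$ of $(\ln(N_aE_a),\ln(N_bE_b))$ has continuous integrable derivatives of all orders. Put $g_{q,q'}=H_q(-\partial_1)H_{q'}(-\partial_2)g$. For imaginary $z,w$,
$$\iint e^{zs+wt}g_{q,q'}(s,t)\,ds\,dt=H_q(z)H_{q'}(w)\,\mathbb E(N_aE_a)^z(N_bE_b)^w.\tag{10}$$

Let $\nu$ be the image of the finite signed measure
$$g_{q(\mathbf u),q(\mathbf u')}(s,t)\,ds\,dt\,\rho_a(d\mathbf u)\,\rho_b(d\mathbf u')$$
under the bijection $(s,t,\mathbf u,\mathbf u')\mapsto(e^s\mathbf u,e^t\mathbf u')$. By (6) and (10), the image of $\nu$ under the two weighted minima in (9) has Mellin transform
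$$\ell_a(\mathbf x)^{-z}\,\ell_b(\mathbf y)^{-w}\,\mathbb E(N_aE_a)^z(N_bE_b)^w.$$
By (9), the law of $(N_a\mathbf X_a,N_b\mathbf X_b)$ has the same image. This law and $\nu$ therefore agree on all upper orthants, so they are equal.

It follows that $g_{q(\mathbf u),q(\mathbf u')}\ge0$ almost everywhere. By continuity, $g_{q,q'}\ge0$ for all $(q,q')\in Q_a\times Q_b$. Thus (10) is a characteristic function. Letting $\delta\downarrow0$ and applying Lévy's continuity theorem gives (8). Setting $w=0$ or $z=0$ identifies the margins. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *Suppose that $\max(1/2,1-c)\le\alpha<1$. Then $\mathbf x\mapsto\ell(\mathbf x^\alpha)^{1/\alpha}$ is a stable tail dependence function. If $\mathbf Y$ is the associated max-stable vector with unit Fréchet margins, then*
$$\max_lx_lY_l^\alpha\overset d=\ell(\mathbf x)\,\varepsilon^{-\alpha}\quad\text{for every }\mathbf x,\tag{11}$$
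*where $\varepsilon$ is standard exponential.*

*Proof.* By passing to a limit, we may assume that $\gamma=1/\alpha<2$. It suffices to show that $\ell^\gamma$ is completely alternating, since (11) then follows from max-stability. Up to a positive constant, $\ell^\gamma$ is the limit as $\delta\downarrow0$ of
$$\ell_\delta=\int_\delta^\infty\big(e^{-t\ell}-1+t\ell\big)\,t^{-\gamma-1}\,dt.$$

Fix $\mathbf x>0$ and a difference operator $\Delta$. Let $C$ be the set of $\mathbf y$ with $x_l<y_l\le x_l+\eta_l$ in the differenced coordinates and $y_l>x_l$ in the others. Then
$$-\Delta\ell_\delta(\mathbf x)=\int_\delta^\infty\big[t\mu(C)-\mathbb P\{\mathbf X/t\in C\}\big]\,t^{-\gamma-1}\,dt.$$
We discard the mass of $\mu$ outside $(0,\infty)^p$ and apply Lemma 1. Writing $\pi_j(t)=e^{-t}t^j/j!$, it remains to prove that, for every $v>0$ and $q\in Q$,
$$q_1\int_v^\infty t^{-\gamma}(1-e^{-t})\,dt\ \ge\ \sum_{k\ge2}q_k\int_v^\infty t^{-\gamma}\pi_{k-1}(t)\,dt.\tag{12}$$

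For $j\ge1$, let $\Pi_j=\sum_{i\ge j}\pi_i$. We have $\Pi_j\le1-e^{-t}$ and $t\Pi_j'=j\pi_j$. Integration by parts gives
$$(\gamma-1)\int_v^\infty t^{-\gamma}\Pi_j\,dt=v^{1-\gamma}\Pi_j(v)+j\int_v^\infty t^{-\gamma}\pi_j\,dt\ \ge\ \int_v^\infty t^{-\gamma}\pi_j\,dt.$$
So (12) holds when $q_1\ge(\gamma-1)(1-q_1)$, that is, when $q_1\ge1-\alpha$. This is true on $Q$. ∎

*Proof of Theorem 1.* Assume that $c_a\le c_b$. When $c_a>0$, put $\tau=\ln(c_b/c_a)$.

*Lower bound.* We may assume that $c_a>0$. Put $\delta_j=c_j/2$ and $\alpha_j=1-\delta_j$, and take independent vectors $\mathbf Y_a,\mathbf Y_b$ from Lemma 3. Let $F_j=\varepsilon_j^{-\alpha_j}/\Gamma(\delta_j)$ be independent; they have unit means. By (11), the vector
$$\big(\mathbf Y_a^{\alpha_a}/\Gamma(\delta_a),\ \mathbf Y_b^{\alpha_b}/\Gamma(\delta_b)\big)$$
is a generator of (1) with mother $\mathbb E\max(sF_a,tF_b)$. Hence
$$S\ge(\theta_a\wedge\theta_b)\,\mathbb E\min(F_a,F_b).$$

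Since $\Gamma(\delta_j)\le1/\delta_j$,
$$\mathbb P\{F_j>t\}\ge(1-e^{-1})\min\{1,(\delta_j/t)^{1/\alpha_j}\}.$$
We also have $\delta^{\delta/(1-\delta)}\ge1/2$ for $0<\delta\le1/2$. Thus $(\delta_a/t)^{1/\alpha_a}\ge\delta_a/(2t)$ on $[\delta_a,\delta_b]$. Integrating the product of the two tails over $[0,\delta_b]$ gives
$$\mathbb E\min(F_a,F_b)\ge(1-e^{-1})^2\,\delta_a(1+\tau/2)\ge G(c_a,c_b)/11.$$

*Upper bound.* Fix an admissible mother. Apply Lemma 2 with $q_1=c_a$ and $q_1'=c_b$. Let $\sigma\in(0,1)$ and $\bar\sigma=1-\sigma$, and substitute $(z,w)=(-\sigma s,-\bar\sigma s)$ in (8). By Hölder's inequality, both sides are analytic on $\operatorname{Re}s<1$, so they agree there. For $0<s<1$, Hölder's inequality also gives
$$H_q(-\sigma s)H_{q'}(-\bar\sigma s)\,\mathbb E\,E_a^{-\sigma s}E_b^{-\bar\sigma s}\le\Gamma(1-s)\,H_q(-s)^\sigma H_{q'}(-s)^{\bar\sigma}.$$
On the other hand,
$$\theta_a^{\sigma s}\theta_b^{\bar\sigma s}\,\mathbb E\,E_a^{-\sigma s}E_b^{-\bar\sigma s}\ \ge\ \mathbb E\min\Big(\frac{\theta_a}{E_a},\frac{\theta_b}{E_b}\Big)^s=\Gamma(1-s)\big\{\theta_a^s+\theta_b^s-\ell_0(\theta_a,\theta_b)^s\big\}.$$
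Cancelling $\Gamma(1-s)$ and letting $s\uparrow1$, we obtain
$$H_q(-\sigma)H_{q'}(-\bar\sigma)\,\mathrm{SECO}\le(\theta_ac_a)^\sigma(\theta_bc_b)^{\bar\sigma}.$$

The inequality $1-\sigma/i\ge(1-1/i)^\sigma$ shows that $H_q(-\sigma)\ge h_p(-\sigma)\ge\bar\sigma p^{-\sigma}$. Likewise, $H_{q'}(-\bar\sigma)\ge\sigma p^{-\bar\sigma}$. Therefore
$$\mathrm{SECO}\le p\,(\theta_a\vee\theta_b)\,\frac{c_a^\sigma c_b^{\bar\sigma}}{\sigma\bar\sigma}.$$
If $c_a=0$, we are done. Otherwise take $\bar\sigma=1/(2+\tau)$. The last fraction then equals
$$c_a(2+\tau)\,e^{\tau/(2+\tau)}\Big(1+\frac1{1+\tau}\Big).$$
This is at most $e\,G(c_a,c_b)$, because $\tau/(2+\tau)+1/(1+\tau)\le1$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A pixel of type $(p,\alpha)$ has an element $q\in Q$ with $H_q(z)=h_p(\alpha z)$ and $q_1=c=h_p(-\alpha)$. For logistic pixels this is (7), and for pairs we take $q=(c,1-c)$. A $\mathrm{Beta}(1,p-1)$ variable satisfies $\mathbb E\beta^z=1/h_p(z)$, so $\mathbb EP_j=1$.

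*Upper bound.* For any admissible mother, Lemma 2 gives
$$(E_a,E_b)\overset d=\big(\beta_a^{\alpha_a}T_a,\ \beta_b^{\alpha_b}T_b\big),\tag{13}$$
where $\beta_a$, $\beta_b$ and $(T_a,T_b)$ are independent. The distribution function $\Psi_j$ of $T_j$ satisfies $\Psi_j(r)\le r$, and $\Psi_j(r)/r\to c_j$ as $r\downarrow0$. Conditioning on $(\beta_a,\beta_b)$ and using dominated convergence,
$$\mathrm{SECO}=\lim_{t\downarrow0}\frac{\mathbb P\{E_a\le t\theta_a,\,E_b\le t\theta_b\}}t\le\lim_{t\downarrow0}\frac{\mathbb E\min_j\Psi_j(t\theta_j\beta_j^{-\alpha_j})}t=\mathbb E\min(\theta_aP_a,\theta_bP_b).$$

*Attainment.* It suffices to construct, for each pixel, a random vector $\mathbf V$ such that
$$\max_lx_lV_l\overset d=\ell(\mathbf x)\,\beta^{-\alpha}\quad\text{for all }\mathbf x.\tag{14}$$
Indeed, for independent $\mathbf V_a$ and $\mathbf V_b$, the vector $(c_a\mathbf V_a,c_b\mathbf V_b)$ then generates (1) with the stated mother.

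For a logistic pixel, take $\mathbf V=\mathbf D^{-\alpha}$ with $\mathbf D$ uniform on the unit simplex. Then (14) follows from $\mathbb P\{\mathbf D>\mathbf y\}=(1-\sum_ly_l)_+^{p-1}$.

For a pair with $\alpha=0$, we have $K=1$ almost surely. Then $\theta=\mathbb E\,\ell(\mathbb E\mathbf X)\le\mathbb ER=1$ by convexity, so the pair is comonotone and we take $\mathbf V=\mathbf 1$.

For a pair with $\alpha>0$, we have $q_2(\mathbf A)\le\alpha$. Given $\mathbf A$, let $\xi=1$ with probability $q_2(\mathbf A)/\alpha$, and otherwise let $\xi=U^\alpha$ with $U$ uniform on $(0,1)$. Then
$$\mathbb E[\xi^z\mid\mathbf A]=\frac{1+q_2(\mathbf A)z}{1+\alpha z}.$$
Set $\mathbf V=1/(\xi\mathbf A)$. By (6), $\mathbb E(\max_lx_lV_l)^{-z}=\ell(\mathbf x)^{-z}/(1+\alpha z)$ for imaginary $z$, which is (14).

Finally, the minimum of two independent $\mathrm{Beta}(1,p-1)$ variables is $\mathrm{Beta}(1,2p-2)$. For identical pixels this gives
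$$\frac S\theta=2-\mathbb E\max(P_a,P_b)=2-\frac{h_p(-\alpha)}{h_{2p-1}(-\alpha)},$$
which is (4). ∎

*Proof of Corollary 1.* We first note that every pair satisfies
$$\log_2\theta\le1-c.\tag{15}$$
This is clear if $c=0$, and it was seen above if $c=1$. Otherwise (14) gives
$$1=\mathbb P\{V_1\vee V_2>\theta\}\le2\,\mathbb P\{V_1>\theta\}=2\theta^{-1/(1-c)}.$$

(i) If $c_ac_b=0$, then $S=0$, so assume that $c_ac_b>0$. By (15), $\alpha\le\alpha_j<1$ for $j=a,b$. If $\alpha_j>0$, the function $(1+\alpha z)/(1+\alpha_jz)$ is the Mellin transform of a mixture of $1$ and $U^{\alpha_j}$. Hence $P_j$ has the law of $(1-\alpha)U_j^{-\alpha}$ times an independent factor of mean one. This is trivially true if $\alpha_j=0$.

The minimum is concave, so Jensen's inequality and Theorem 2 bound $S/2^\alpha$ by the value of (4) at $(2,\alpha)$. That value is $2(1-\alpha)/(2-\alpha)$. Logistic pairs attain it, with the comonotone and independent pairs covering $\alpha=0$ and $\alpha=1$.

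(ii) Suppose that $\ell_0$ is admissible and that $\ell_a$ is not comonotone. Then $\alpha_a=1-c_a>0$ by (15). The representation (13) remains valid if some $\alpha_j=1$, and $\beta_a$ is uniform. Conditioning on all variables except $\beta_a$, we get for $0<s<1$
$$\mathbb P\{E_a\le ts,\,E_b>t\}\ge s^{1/\alpha_a}\,\mathbb P\{E_a\le t,\,E_b>t\}.$$
Dividing by $t$ and letting $t\downarrow0$ gives
$$\ell_0(s,1)-1\ge s^{1/\alpha_a}\{\ell_0(1,1)-1\}.$$
For the function (3), we have $\ell_0(1,1)>1$, while $\ell_0(s,1)-1\le s\,\Phi(\lambda/2+\lambda^{-1}\ln s)$ tends to zero faster than every power of $s$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 3

We use the four functions theorem of Ahlswede and Daykin (1978), in the form given by Karlin and Rinott (1980, Theorem 2.1). Let $\omega$ be a product of $\sigma$-finite measures on $\mathbb R$. If nonnegative Borel functions satisfy $g_1(\mathbf y)g_2(\mathbf y')\le g_3(\mathbf y\wedge\mathbf y')g_4(\mathbf y\vee\mathbf y')$ for all $\mathbf y,\mathbf y'$, then
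$$\int g_1\,d\omega\int g_2\,d\omega\le\int g_3\,d\omega\int g_4\,d\omega.$$

**Lemma 4.** *Let the pixel be totally positive. For every $L>1$, every $\mathbf x>0$ and every partition $\pi$ of $\{1,\dots,p\}$ into $k$ sets,*
$$m_L\prod_{J\in\pi}f_J(\mathbf x)\le L^k\,\ell(\mathbf x)^{k-1}f(\mathbf x).$$

*Proof.* Put $M=\max_lx_l\le\ell(\mathbf x)$. Let $\omega$ be the product over $l$ of Lebesgue measure plus a unit mass at $x_l$. For $I,J\subseteq\{1,\dots,p\}$, define
$$\begin{aligned}
\mathcal C_I&=\{\mathbf y:\ y_l=x_l\text{ on }I,\ \ x_l<y_l\le LM\text{ off }I\},\\
\mathcal D_J&=\{\mathbf y:\ y_l=x_l\text{ on }J,\ \ y_l>x_l\text{ off }J\},\\
\mathcal E_J&=\{\mathbf y:\ \mathbf y>\mathbf x,\ \ y_l\le LM\text{ on }J\}.
\end{aligned}$$
Write $\Lambda(\mathcal C)=\int_{\mathcal C}f\,d\omega$. Homogeneity and the margins of $\mu$ give, for nonempty $J$,
$$\Lambda(\mathcal C_\emptyset)\ge Mm_L,\qquad\Lambda(\mathcal C_{\{1,\dots,p\}})=f(\mathbf x),\qquad\Lambda(\mathcal D_J)=f_J(\mathbf x),\qquad\Lambda(\mathcal E_J)=\mu(\mathcal E_J)\le LM.$$

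Let $I$ and $J$ be disjoint, with $J$ nonempty. If $\mathbf y\in\mathcal C_I$ and $\mathbf y'\in\mathcal D_J$, then $\mathbf y\wedge\mathbf y'\in\mathcal C_{I\cup J}$ and $\mathbf y\vee\mathbf y'\in\mathcal E_J$. The four functions theorem, applied to $f$ times the indicators of these four sets, yields
$$\Lambda(\mathcal C_I)\,f_J(\mathbf x)\le LM\,\Lambda(\mathcal C_{I\cup J}).$$
Start from $I=\emptyset$ and add the sets of $\pi$ one at a time. We obtain $Mm_L\prod_Jf_J(\mathbf x)\le(LM)^kf(\mathbf x)$, and the claim follows from $M\le\ell(\mathbf x)$. ∎

*Proof of Theorem 3.* (i) Let $L>1$ be such that $m_L>0$. By (2) and Lemma 4, almost surely,
$$\frac1{q_1(\mathbf A)}\le\frac1{m_L}\sum_\pi(|\pi|-1)!\,L^{|\pi|}\le\frac{(pL)^p}{m_L},$$
since there are at most $p^p$ ordered partitions. Thus $c\ge m_L/(pL)^p$ for every $L>1$. As $\mu$ is carried by $(0,\infty)^p$ and is homogeneous, $m_L>0$ for large $L$. Hence $c>0$.

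For the upper bound, apply Lemma 3 with $\alpha=1-c/2$. By (11), $\mathbf W=\mathbf Y^\alpha/\Gamma(c/2)$ is a generator of $\ell$. A union bound shows that, with probability at least $1/2$, every $Y_l$ lies in $[1/\ln(4p),\,4p]$. On this event, so does every $Y_l^\alpha$. With $L=8p\ln(4p)$, we get
$$m_L\ge\frac12\cdot\frac{8p-4p}{\Gamma(c/2)}\ge pc.$$

(ii) If all off-diagonal entries of $\Omega$ are nonpositive, the pixel is totally positive. Part (i) and Theorem 1 then give $S(\ell,\ell)>0$.

Otherwise, say that $\Omega_{12}>0$. The Hüsler–Reiss exponent density has the form
$$f(\mathbf y)=\exp\Big\{-\tfrac12(\ln\mathbf y)^\top\Omega\,(\ln\mathbf y)+\text{an affine function of }\ln\mathbf y\Big\}.$$
Let $t\to\infty$, and let $\mathbf x$ range over the open box on which $\ln x_1,\ln x_2\in(-t-1,-t)$ and $\ln x_l\in(-1,0)$ for $l\ge3$. Uniformly on this box, $\ell(\mathbf x)\le p$ and
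$$f(\mathbf x)=\exp\big\{-\tfrac12t^2(\Omega_{11}+\Omega_{22}+2\Omega_{12})+O(t)\big\}.$$
Restricting each integration variable to $[1,2]$ gives
$$f_{\{1\}}(\mathbf x)\ge\exp\big\{-\tfrac12t^2\Omega_{11}-O(t)\big\},\qquad f_{\{2,\dots,p\}}(\mathbf x)\ge\exp\big\{-\tfrac12t^2\Omega_{22}-O(t)\big\}.$$
By (2), almost everywhere on the box,
$$\frac{q_2}{q_1}\ge\frac{f_{\{1\}}(\mathbf x)\,f_{\{2,\dots,p\}}(\mathbf x)}{\ell(\mathbf x)f(\mathbf x)}\ge\exp\big\{\Omega_{12}t^2-O(t)\big\}\longrightarrow\infty.$$
Since $f>0$, each box has positive probability under the law of $\mathbf X$. Hence $c=0$, and Theorem 1 gives $S(\ell,\ell_b)=0$ for every pixel $\ell_b$. ∎
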